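\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}

\title{\Large\bf Priors that Ignore the Design Can De-bias a High-dimensional Regression with Unknown Noise, but Not in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the high-dimensional model $Y=Xb+\epsilon$, Bayesian inference on one coefficient is usually de-biased by letting the prior depend on the design. We show that this is unnecessary when the error density is unknown, for a general reason. Given any sequence of inference rules that are continuous in the data and symmetric in the observations, there is a single prior, depending on neither the design nor the sample size, whose posterior approaches those rules in the bounded-Lipschitz metric at any prescribed rate. The convergence is in probability, uniformly over prescribed compact sets of designs and over independent responses with bounded densities and prescribed moment bounds. In particular, under the usual conditions for the de-biased LASSO and any prescribed bound on the coefficients, one such prior gives a Bernstein--von Mises theorem for a coordinate whose column may be strongly correlated with others. Under further conditions on the design there is a version for normal errors of unknown variance when $p>n$. In total variation the answer is reversed: for Gaussian covariates with $p\geq cn$, no prior that ignores the column of interest gives the same normal limit. Our priors come from a Kakeya-type construction and are not meant for computation.
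\end{abstract}

\section{Introduction.}

We observe an $n\times p$ matrix $X$ and a response vector $Y$, and fit the model
\begin{equation}\label{model}
Y=Xb+\epsilon .
\end{equation}
The parameter of interest is $b_1$. One may think of the first column $X_1$ as a treatment and of the other columns, collected in $X_{-1}$, as controls. We write $|\cdot|$ for the Euclidean norm, $|b|_0$ for the number of nonzero entries, $\|\cdot\|$ for the operator norm, and $\lambda_n=\sqrt{\log p/n}$. The bounded-Lipschitz norm $\|\nu\|_{BL}$ of a signed measure is the supremum of $|\int\varphi\,d\nu|$ over $1$-Lipschitz functions with $|\varphi|\leq1$.

\medskip

When $p>n$ and the true vector $\beta$ is sparse, de-biased estimators give confidence intervals for $\beta_1$ of length $O(n^{-1/2})$ \cite{ZZ,GBRD,JM}. Yang found a Bayesian counterpart for nearly orthogonal designs.

\begin{theorem}[{\cite[Theorem 2]{Yang}}]\label{th:yang}
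Let $Y\sim\cN(X\beta,I_n)$ with $|\beta|_0\leq s^*$ and $s^*\log p=o(\sqrt n)$. Suppose that $X$ satisfies a restricted eigenvalue condition, that $|X_1|=O(\sqrt n)$, and that
\begin{equation}\label{orth}
\max_{j\geq2}|X_1^TX_j|/|X_1|^2=O(\lambda_n).
\end{equation}
Then for a prior built from $X$, and an efficient estimator $\hat\beta_1$, the posterior law of $|X_1|(b_1-\hat\beta_1)$ tends to $\cN(0,1)$ in the bounded-Lipschitz metric, in probability.
\end{theorem}

Condition~\eqref{orth} rules out appreciable confounding. The variational extension of Castillo et al.~\cite{CLRT} allows a design-free prior, but also requires weak correlations. When $X_1$ is correlated with the controls, ordinary shrinkage priors bias the posterior of $b_1$. Hahn et al.~\cite{HCPH} call this regularization-induced confounding. The established remedies tie the prior to the regression of $X_1$ on $X_{-1}$ or to a propensity score \cite{HCPH,RV,Linero,DL}, or correct the posterior afterwards \cite{BLY,CFL}.

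\medskip

Is such a remedy needed? The question goes back to Robins and Ritov~\cite{RR}. If the parameters of the design are a priori independent of those in~\eqref{model}, they drop out of the posterior for $b$. The Bayesian then seems unable to use the relation between treatment and controls, which is what de-biasing relies on. Ritov et al.~\cite{RBGK} and Linero~\cite{Linero} show that many natural priors fail for this reason. We ask what can be done by an \emph{arbitrary} prior that ignores the design, in either of two working models.
\begin{itemize}
\item[(U)] The errors are i.i.d.\ with an unknown density $f$. The prior is on $(b,f)$.
\item[(G)] The errors are i.i.d.\ $\cN(0,\sigma^2)$ with $\sigma$ unknown. The prior is on $(b,\sigma)$.
\end{itemize}
When one prior is used for all $n$, it treats $b$ as an infinite sequence, of which the model with $n$ observations uses the first $p=p_n$ entries.

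\medskip

Fix a constant $K\geq1$ and a sequence $R_n\geq1$, which may grow at any rate.

\begin{assumption}\label{as:re}
All columns satisfy $|X_j|\leq K\sqrt n$. Also $|Xb|\geq\sqrt n\,|b_S|/K$ whenever $|S|\leq s^*$ and $|b_{S^c}|_1\leq3|b_S|_1$.
\end{assumption}

\begin{assumption}\label{as:score}
There is a $z\in\R^n$ with $|z|\leq K\sqrt n$ and $|X^Tz/n-e_1|_\infty\leq K\lambda_n$.
\end{assumption}

\begin{assumption}\label{as:truth}
The truth is $Y=X\beta+\epsilon$ with $\epsilon\sim\cN(0,\sigma_0^2I_n)$, where $|\beta|_0\leq s^*$, $|\beta|\leq R_n$ and $1/K\leq\sigma_0\leq K$. The dimensions satisfy $2\leq p\to\infty$, $s^*\geq1$ and $s^*\log p=o(\sqrt n)$.
\end{assumption}

Following Javanmard and Montanari~\cite{JM}, let $z_*$ be the shortest vector in
\[
\mathcal Z(X)=\{z:|X^Tz/n-e_1|_\infty\leq2K\lambda_n\}.
\]
The benchmark is an estimator with expansion
\begin{equation}\label{expansion}
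\hat\beta_1=\beta_1+\frac{z_*^T\epsilon}{n}+o_p(n^{-1/2}).
\end{equation}
Its standard error $\tau_n=\sigma_0|z_*|/n$ is of exact order $n^{-1/2}$.

\begin{remark}\label{rem:gauss}
Condition~\eqref{orth} amounts to taking $z$ proportional to $X_1$. Our assumptions allow strong correlations. If the rows of $X$ are i.i.d.\ $\cN(0,\Sigma)$ and the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$, then for large $K$ Assumptions~\ref{as:re} and~\ref{as:score} hold with probability tending to one, with $z=X\Sigma^{-1}e_1$ \cite{RWY,JM}. In that case $n\tau_n^2\leq\sigma_0^2(\Sigma^{-1})_{11}+o_p(1)$, the usual efficiency benchmark \cite{GBRD}.
\end{remark}

Our first result removes both condition~\eqref{orth} and the dependence of the prior on $X_1$. For $p>n$ we write $X=[X_A,X_B]$ and $b=(b_A,b_B)$, where $B$ indexes the last $n$ columns.

\begin{theorem}\label{th:bvm}
In each case below there is an estimator with expansion~\eqref{expansion} and a proper prior for which
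\begin{equation}\label{goal}
\E\left\|\cL\big((b_1-\hat\beta_1)/\tau_n\,\big|\,X,Y\big)-\cN(0,1)\right\|_{BL}\to0 ,
\end{equation}
uniformly over $(X,\beta,\sigma_0)$ satisfying Assumptions~\ref{as:re}--\ref{as:truth} and the stated extra conditions.
\begin{enumerate}
\item[(a)] In model (U) there are no extra conditions, and one prior serves for all $n$ and $X$. Its posterior also concentrates on $\{|b-\beta|_1\leq Cs^*\lambda_n\}$ for some $C=C(K)$, and is consistent for the error law in the Wasserstein metric $W_2$.
\item[(b)] In model (G), suppose that $p>n$ and $\|X_B^{-1}\|\leq R_n$. The prior depends on $n$ and on the controls $X_B$, but not on the rest of $X$.
\item[(c)] In model (G), suppose in addition that $\|XX^T/p-I_n\|\leq\delta_n$ for a given sequence $\delta_n\to0$. The prior depends on $n$, but not on $X$.
\end{enumerate}
\end{theorem}

Thus equal-tailed credible intervals agree to first order with the de-biased confidence intervals and have asymptotically exact coverage. For the designs of Remark~\ref{rem:gauss}, the extra conditions in (c) hold with probability tending to one, for suitable $R_n$ and $\delta_n$, if $p/n\to\infty$ and $\operatorname{tr}\Sigma/p\to1$.

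\medskip

Theorem~\ref{th:bvm} is a consequence of our main result, which has nothing to do with sparsity. A \emph{rule} is a map $Q$ from data $(X,Y)$ to probability measures on the coefficient space. Examples are a point estimate, a confidence distribution, and a posterior from a design-dependent prior. A rule is \emph{continuous} if it is continuous for weak convergence. It is \emph{symmetric} if it is unchanged when the rows of $(X,Y)$ are permuted. In model (U), the posterior of a prior that ignores the design is necessarily symmetric. Up to approximation, this is the only constraint.

\medskip

Let $\cP_n$ be the set of laws under which $Y_1,\dots,Y_n$ are independent, have densities bounded by $K$, and satisfy $\E|Y|\leq R_n$. No regression structure is assumed. Data at which the posterior is undefined are counted as failures in the statements below.

\begin{theorem}\label{th:U}
Let $p_n\geq1$ and $\eta_n\in(0,1]$ be arbitrary sequences. For each $n$, let $\cX_n$ be a nonempty compact set of $n\times p_n$ matrices that is closed under row permutations, and let $Q_n$ be a continuous symmetric rule on $\cX_n\times\R^n$. There is one proper prior in model (U) for which
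\begin{equation}\label{universal}
\sup_{X\in\cX_n}\ \sup_{P\in\cP_n}P\left\{\|\cL(b\,|\,X,Y)-Q_n(X,Y)\|_{BL}>\eta_n\right\}\to0 .
\end{equation}
Moreover, with probability tending uniformly to one, the posterior gives mass at least $1-\eta_n$ to pairs $(b,f)$ for which $f$ is within $W_2$ distance $\eta_n$ of the empirical law of the entries of $Y-Xb$.
\end{theorem}

For random designs, continuity can be dropped.

\begin{corollary}\label{cor:meas}
Let $\mu_n$ be a probability law on $n\times p_n$ matrices that is invariant under row permutations, and let $Q_n$ be Borel measurable symmetric rules. There is one proper prior in model (U) for which $\|\cL(b\,|\,X,Y)-Q_n(X,Y)\|_{BL}\leq\eta_n$ with probability tending to one. This holds uniformly over all laws for which $X$ has $\mu_n$-density at most $R_n$ and the law of $Y$ given $X$ lies in $\cP_n$.
\end{corollary}

For instance, let $X_1$ be a binary treatment, let the controls have a given i.i.d.\ law, and let $\mu_n$ assign treatment by fair coin tosses. Every propensity score gives a density at most $2^n$. So any symmetric doubly robust procedure based on an estimated propensity score is reproduced by one prior, simultaneously for all true propensity scores.

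\medskip

In model (G), surplus coefficients take over the role of the error density.

\begin{theorem}\label{th:G}
Fix $p>n$. Let $\cX$ be a compact set of designs, each with $X_B$ invertible. Let $Q$ be a continuous rule for $b_A$ on $\cX\times\R^n$ such that $Q(TX,TY)=Q(X,Y)$ whenever $T$ is an invertible $n\times n$ matrix and $X,TX\in\cX$. For every $\eta>0$ there is a prior in model (G) with
\[
\sup_{X\in\cX}\ \sup_{P\in\cP_n}P\left\{\|\cL(b_A\,|\,X,Y)-Q(X,Y)\|_{BL}>\eta\right\}\leq\eta .
\]
Under this prior $b$ has a smooth positive density, and $\sigma^2$ is an independent inverse gamma variable.
\end{theorem}

If all designs in $\cX$ share the same $X_B$, the invariance condition is empty and every continuous rule is allowed. This fails for $p\leq n$; see Remark~\ref{rem:low}.

\medskip

The classical Bernstein--von Mises theorem holds in total variation, whereas Theorems~\ref{th:yang} and~\ref{th:bvm} use the bounded-Lipschitz metric. Our last result shows that this choice decides the question. A single confounder is enough.

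\begin{theorem}\label{th:tv}
For each $n$ fix controls with $\|X_{-1}\|^2\leq K(p-1)$ and $|X_j|^2\geq n/K$ for $j\geq2$. Let $Y,Z\sim\cN(0,I_n)$ and $J\sim\mathrm{Unif}\{2,\dots,p\}$ be independent. Put $X_1=Z$ under $\P_0$, and $X_1=Z+X_J$ under $\P_1$. Take any sequence of $\sigma$-finite priors with proper posteriors, in model (U) or (G). They may depend on $n$ and $X_{-1}$, but not on $(X_1,Y)$. Then
\[
\liminf_{n\to\infty}\ \max_{k\in\{0,1\}}\E_k\left\|\cL(\sqrt n\,b_1\,|\,X,Y)-\cN(Z^TY/\sqrt n,\,1)\right\|_{TV}>0 .
\]
\end{theorem}

For standard normal controls the hypotheses hold with high probability when $p\geq cn$ and $\log p=o(n)$, and the normal law above is asymptotically the one in Theorem~\ref{th:bvm}. When $p=o(n)$ the flat prior attains that law, so the threshold is sharp. See Remark~\ref{rem:sharp}.

\begin{remark}
The positive results have limits. Our priors vary on extremely fine scales and are of no computational use. In model (U), $b$ and $f$ are dependent a priori and $f$ consists of narrow spikes, so its consistency is only in a weak metric. In model (G), the prior drives $\sigma$ towards zero. We prove no positive result for a known error law, or for model (G) with $cn\leq p\leq n$. Finally, a rule may use only the data. We therefore do not contradict the examples in \cite{RR,RBGK} where the frequentist uses outside knowledge of the design mechanism.
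\end{remark}

\section{The priors and the ideas behind them.}

\subsection{How can a prior see the design?}

In both models we will arrange that finitely many candidate values $a_k$ of the coefficient vector receive posterior weights close to $w_k(y-xa_k)$. Here $(x,y)$ is the data or a linear transform of it, and the functions $w_k\geq0$ are ours to choose. Each weight sees only one residual vector, and its integral over $y$ does not depend on $x$. A sum of weights can still depend strongly on $x$. For some $x$ the terms spread out evenly in $y$. For other $x$ they pile up on a set so small that the response almost never falls in it.

\medskip

This is the geometry of Falconer's sets with prescribed projections~\cite{Falconer}, known as digital sundials. The binary digit construction below is borrowed from work on Kakeya sets by Sawyer~\cite{Sawyer} and Keich~\cite{Keich}. We need a weighted version that is uniform in the slope, so we give a full proof. Priors with spiky densities that track the data are familiar from examples of inconsistency~\cite{BSW}.

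\medskip

Let $\mathcal B$ be the cone of finite sums $\Phi(\xi,v)=\sum_kq_k(v-\xi t_k)$, where $t_k\in\R$ and each $q_k:\R\to[0,\infty)$ is continuous with period one. If $\Phi\in\mathcal B$, then $\Phi(-\xi,v)$ and $\Phi(\xi,Nv)$ are in $\mathcal B$ for every positive integer $N$.

\begin{lemma}\label{lem:blind}
Let $R\geq1$ and let $\psi:[-R,R]\to[0,1]$ be continuous and monotone. For each $\alpha>0$ there is a $\Phi\in\mathcal B$ with
\[
\sup_{|\xi|\leq R}\int_0^1\big(|\Phi(\xi,v)-\psi(\xi)|\wedge1\big)\,dv\leq\alpha .
\]
\end{lemma}

\begin{proof}
We first approximate the step $\mathbf 1\{\xi>u\}$, for $u\in[-R,R]$, on the region $|\xi-u|\geq\gamma$, where $0<\gamma<1$. For an integer $M$ put $u_m=u-2R(1-m/M)$, $0\leq m\leq M$. Let $\omega_1,\dots,\omega_M$ be independent and uniform on $\{0,1\}$. Let $\zeta$ be independent of them, with the symmetric triangular density on $[0,1]$. Define
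\[
S_\xi=\sum_{m=1}^M2^{-m}\omega_m(\xi-u_m),
\]
and let $B(\xi,\cdot)$ be the density of $S_\xi+2^{-M}\zeta$ modulo one, extended periodically. Conditioning on $\omega$ shows that $B\in\mathcal B$, with $t_\omega=\sum_m2^{-m}\omega_m$. Also $\int_0^1B(\xi,v)\,dv=1$ for all $\xi$.

\medskip

Suppose $-R\leq\xi\leq u-\gamma$. Choose $m_0$ with $u_{m_0}\leq\xi<u_{m_0+1}$, so that $M-m_0\geq\gamma M/(2R)$. The sum of the first $m_0$ terms of $S_\xi$ takes at most $2^{m_0}$ values. The sum of the others lies in a fixed interval of length at most
\[
\sum_{l\geq1}2^{-m_0-l}\,\frac{2Rl}{M}=2^{-m_0}\frac{4R}{M}.
\]
Hence $B(\xi,\cdot)$ vanishes on $[0,1]$ outside a set of measure at most $\rho_M=4R/M+2^{-\gamma M/(2R)}$.

\medskip

Suppose instead $u+\gamma\leq\xi\leq R$. The numbers $\xi-u_m$ decrease in $m$ and lie in $[\gamma,4R]$. If two digit strings first differ in place $m$, their values of $S_\xi$ differ by at least
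\[
(\xi-u_m)\Big(2^{-m}-\sum_{m<l\leq M}2^{-l}\Big)\geq\gamma2^{-M}.
\]
So the density of $S_\xi+2^{-M}\zeta$ is at most $2(1+1/\gamma)\leq4/\gamma$, and it is supported in $[0,4R+1]$. Therefore $B(\xi,\cdot)\leq C_0=4(4R+2)/\gamma$, a bound that does not depend on $M$.

\medskip

Now average over widely separated scales:
\[
\Phi_u(\xi,v)=\frac1L\sum_{l=1}^LB(\xi,N^lv).
\]
This function is in $\mathcal B$ and has integral one over $v\in[0,1]$. For $\xi\leq u-\gamma$ it vanishes outside a set of measure at most $L\rho_M$. For $\xi\geq u+\gamma$ we claim that
\begin{equation}\label{l2}
\int_0^1(\Phi_u(\xi,v)-1)^2dv\leq C_0/L+2\,\mathrm{osc}(1/N),
\end{equation}
where $\mathrm{osc}$ is the modulus of continuity of $B$ in $v$, taken uniformly over $|\xi|\leq R$. Indeed, each diagonal term of the expanded square is at most $\int B^2\leq C_0$. By periodicity each cross term equals $\int_0^1(B(\xi,v)-1)(B(\xi,N^lv)-1)\,dv$ for some $l\geq1$. On an interval of length $N^{-l}$ the second factor integrates to zero and the first varies by at most $\mathrm{osc}(1/N)$. Since $\int_0^1|B-1|\leq2$, this proves~\eqref{l2}. By choosing $L$, then $M$, then $N$, we make
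\begin{equation}\label{step}
\sup_{|\xi|\leq R,\ |\xi-u|\geq\gamma}\int_0^1\big(|\Phi_u(\xi,v)-\mathbf 1\{\xi>u\}|\wedge1\big)\,dv
\end{equation}
as small as we wish.

\medskip

By reflection we may assume that $\psi$ is nondecreasing. Take a grid $-R=u^0<\dots<u^I=R$ with increments $d_i=\psi(u^i)-\psi(u^{i-1})\leq\alpha/4$, and take $2\gamma$ smaller than every gap. Put $\Phi=\psi(-R)+\sum_id_i\Phi_{u^i}$. The step function $\psi(-R)+\sum_id_i\mathbf 1\{\xi>u^i\}$ is within $\alpha/4$ of $\psi$. For a given $\xi$, at most one $i$ has $|\xi-u^i|<\gamma$, and that term has $L^1$ error at most $2d_i\leq\alpha/2$. The other terms contribute at most $\alpha/4$ once each error~\eqref{step} is below $\alpha/(4I)$.
\end{proof}

\subsection{From one slope to an arbitrary rule.}

Let $C_c^+$ denote the nonnegative continuous functions on $\R^n$ with compact support. For a nonempty open $U\subset\R^d$, let $\mathcal R(U)$ be the cone of finite sums
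\[
\sum_kw_k(y-xa_k),\qquad a_k\in U,\quad w_k\in C_c^+,
\]
viewed as functions of $x\in[-R,R]^{n\times d}$ and $y\in[-R,R]^n$. For a continuous function $g$ on this domain put
\[
[g]=\sup_x\int_{[-R,R]^n}\big(|g(x,y)|\wedge1\big)\,dy .
\]
This quantity is subadditive, and $[gg']\leq(1\vee\|g'\|_\infty)[g]$.

\begin{lemma}\label{lem:dense}
Every continuous $g\geq0$ lies in the closure $\overline{\mathcal R}$ of $\mathcal R(U)$ with respect to $[\cdot]$.
\end{lemma}

\begin{proof}
Let $\psi$ be as in Lemma~\ref{lem:blind}, and fix an entry $(i,j)$. We show that $\overline{\mathcal R}$ is closed under multiplication by $\psi(x_{ij})$. It suffices to treat a single term $w(y-xa)$. Take $\Phi(\xi,v)=\sum_kq_k(v-\xi t_k)$ from Lemma~\ref{lem:blind}, and put
\[
a_k=a+t_ke_j/N,\qquad w_k(r)=w(r)\,q_k(Nr_i).
\]
For large $N$ all $a_k$ are in $U$. Since $w$ is uniformly continuous and the $q_k$ are bounded,
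\begin{align*}
\sum_kw_k(y-xa_k)&=\sum_kw(y-xa_k)\,q_k\big(N(y-xa)_i-x_{ij}t_k\big)\\
&=w(y-xa)\,\Phi\big(x_{ij},N(y-xa)_i\big)+o(1)
\end{align*}
uniformly as $N\to\infty$. Integrating first in $y_i$ and using periodicity, we see that the last product is within $(1\vee\|w\|_\infty)(2R+1)^n\alpha$ of $w(y-xa)\psi(x_{ij})$ in $[\cdot]$. As $\alpha$ is arbitrary, the claim follows.

\medskip

A tent function of $x_{ij}$ is a product of two monotone functions with values in $[0,1]$. Products of tents over all entries give partitions of unity $\{\theta_l(x)\}$ with supports of arbitrarily small diameter. Choose $x_l$ in the support of $\theta_l$ and fix $a\in U$. Extend $g$ to a nonnegative continuous function with compact support, and set $w_l(r)=g(x_l,r+x_la)$. Then
\[
\sum_l\theta_l(x)\,w_l(y-xa)=\sum_l\theta_l(x)\,g\big(x_l,\,y+(x_l-x)a\big)
\]
belongs to $\overline{\mathcal R}$. It converges uniformly to $g$ as the diameters shrink.
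\end{proof}

\begin{lemma}\label{lem:imitate}
Let $\cX\subset\R^{n\times d}$ be compact, let $\cY\subset\R^n$ be a compact cube, and let $Q$ be a weakly continuous map from $\cX\times\cY$ to probability measures on $\R^d$. For each $\alpha>0$ there are $a_1,\dots,a_L\in\R^d$ and $w_1,\dots,w_L\in C_c^+$ with the following property. For every $x\in\cX$, the measure
\[
\nu_{x,y}=\sum_{k=1}^Lw_k(y-xa_k)\,\delta_{a_k}
\]
satisfies $\|\nu_{x,y}-Q(x,y)\|_{BL}\leq\alpha$ for all $y\in\cY$ outside a set of Lebesgue measure at most $\alpha$.
\end{lemma}

\begin{proof}
The measures $Q(x,y)$ form a weakly compact family, so some compact set has mass at least $1-\alpha/4$ under all of them. Choose finitely many continuous $\chi_l\geq0$ whose sum is at most one, and equals one on that set, with $\chi_l$ supported in an open ball $U_l$ of diameter at most $\alpha/4$. The functions $g_l(x,y)=\int\chi_l\,dQ(x,y)$ are continuous and nonnegative. Extend them to a large cube by Tietze's theorem.

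By Lemma~\ref{lem:dense} and Markov's inequality, there are $\hat g_l\in\mathcal R(U_l)$ such that, for every $x$, we have $\sum_l|\hat g_l-g_l|\leq\alpha/2$ outside a set of $y$ of measure at most $\alpha$. Let $(a_k,w_k)$ list the terms of all the $\hat g_l$. Outside the exceptional set, every $1$-Lipschitz $\varphi$ with $|\varphi|\leq1$ satisfies
\[
\left|\int\varphi\,d\nu_{x,y}-\int\varphi\,dQ(x,y)\right|\leq\frac\alpha4+\sum_l\Big(|\hat g_l-g_l|+\frac\alpha4g_l\Big)\leq\alpha .\qedhere
\]
\end{proof}

Normalization costs at most a factor of two. If $\nu$ is a nonnegative measure with total mass $|\nu|$, then $\big||\nu|-1\big|\leq\|\nu-Q\|_{BL}$. Hence
\begin{equation}\label{normalize}
\|\nu-Q\|_{BL}\leq\alpha<1\quad\Longrightarrow\quad|\nu|>0\ \text{ and }\ \big\|\nu/|\nu|-Q\big\|_{BL}\leq2\alpha .
\end{equation}

\subsection{The priors.}\label{sec:priors}

In model (U) the prior is a mixture with one component for each sample size $m$. It is built in three steps.
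\begin{enumerate}
\item Put $\alpha_m=\min\{\eta_m/6,\ 1/(mK^mm!)\}$ and $\cY_m=[-mR_m,mR_m]^m$. Apply Lemma~\ref{lem:imitate} to $(\cX_m,\cY_m,Q_m,\alpha_m)$ to obtain pairs $(a_k,w_k)$, $k\leq L_m$. Pad each $a_k$ with zeros to make it an infinite sequence.

\item Let $\kappa_h$ be the uniform density on $[-h,h]$. Choose $h=h_m\leq\alpha_m$ so small that
\begin{equation}\label{bandwidth}
\sum_k\|w_k*\kappa_h^{\otimes m}-w_k\|_\infty\leq\alpha_m,\qquad4KhL_m(m+1)^2\leq4^{-m}.
\end{equation}
For $u\in\R^m$ let $f_u(t)=m^{-1}\sum_{i=1}^m\kappa_h(t-u_i)$. Let $\Lambda_m$ be the image under $(b,u)\mapsto(b,f_u)$ of the finite measure
\[
\frac{m^m}{m!}\sum_k\delta_{a_k}(db)\,w_k(u)\,du .
\]

\item Put $c_1=1$, and choose $c_m>0$ recursively so that
\begin{equation}\label{weights}
c_m|\Lambda_m|\,(2h_m)^{-m}\leq2^{-m}\min_{n<m}c_n\alpha_n .
\end{equation}
The measure $\sum_mc_m\Lambda_m$ is finite. Its normalization is our prior.
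\end{enumerate}

In model (G) we apply Lemma~\ref{lem:imitate} in the coordinates $x=X_B^{-1}X_A$ and $y=X_B^{-1}Y$. Let $\phi_t$ be the $\cN(0,t^2I)$ density in the appropriate dimension. For a small $t>0$, we give $b$ a density proportional to
\begin{equation}\label{priorG}
\sum_k\phi_t(b_A-a_k)\,(w_k*\phi_t)(b_B).
\end{equation}
Independently, we let $t^2/\sigma^2$ have the standard exponential distribution.

\section{Proofs of Theorems~\ref{th:U} and~\ref{th:G}.}

\begin{proof}[Proof of Theorem~\ref{th:U}]
Fix $n$, $X\in\cX_n$ and $P\in\cP_n$. For a fixed coefficient vector $a$, the residuals $r=Y-Xa$ are independent with densities at most $K$. Hence
\begin{equation}\label{ties}
P\{|r_i-r_j|\leq2h\}\leq4Kh\qquad(i\neq j).
\end{equation}
We compute the contribution of each component to the unnormalized posterior.

\medskip

First let $m<n$. A density from $\Lambda_m$ is supported on $m$ intervals of length $2h_m$. Form $\lfloor n/(m+1)\rfloor\geq n/(4m)$ disjoint blocks of $m+1$ observations. The likelihood vanishes on $\Lambda_m$ unless every block contains two residuals within $2h_m$ of each other, for one of the $L_m$ possible values of $b$. By~\eqref{bandwidth} and~\eqref{ties}, a given block has this property with probability at most $4^{-m}$. The blocks are independent. So outside an event of probability at most $n4^{-n/4}$, the components $m<n$ contribute nothing.

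\medskip

For $m>n$ the likelihood on $\Lambda_m$ is at most $(2h_m)^{-n}\leq(2h_m)^{-m}$. By~\eqref{weights}, these components contribute total mass at most $c_n\alpha_n$.

\medskip

Now let $m=n$ and $h=h_n$. Outside an event of probability at most $4^{-n}$, for every $k$ the entries of $r=Y-Xa_k$ are more than $2h$ apart. No spike of $f_u$ can then cover two residuals, so
\begin{equation}\label{permanent}
\prod_{i=1}^nf_u(r_i)=n^{-n}\sum_{\pi}\prod_{i=1}^n\kappa_h(r_{\pi(i)}-u_i),
\end{equation}
where the sum is over permutations. Integrating over $u$, we find that $\Lambda_n$ gives $a_k$ the weight
\[
\frac1{n!}\sum_\pi(w_k*\kappa_h^{\otimes n})(\pi Y-\pi Xa_k),
\]
where $\pi$ acts on rows. By~\eqref{bandwidth}, the resulting measure on $b$ is within $\alpha_n$ of $\frac1{n!}\sum_\pi\nu_{\pi X,\pi Y}$ in $\|\cdot\|_{BL}$.

\medskip

Markov's inequality gives $P\{Y\notin\cY_n\}\leq1/n$, and $Y$ has density at most $K^n$. So by Lemma~\ref{lem:imitate}, outside an event of probability at most $1/n+K^nn!\,\alpha_n\leq2/n$, every $\nu_{\pi X,\pi Y}$ is within $\alpha_n$ of $Q_n(\pi X,\pi Y)=Q_n(X,Y)$.

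\medskip

Combine the three cases. Outside an event of probability at most $n4^{-n/4}+4^{-n}+2/n$, the unnormalized posterior of $b$, divided by $c_n$, is within $3\alpha_n$ of $Q_n(X,Y)$. Since $6\alpha_n\leq\eta_n$, \eqref{normalize} gives~\eqref{universal}. Outside the same event, the components $m\neq n$ have posterior mass at most $\alpha_n/(1-3\alpha_n)\leq\eta_n$. On component $n$, positivity of~\eqref{permanent} means that the spikes can be matched with the residuals within distance $h_n$. The $W_2$ distance from $f_u$ to the empirical law of the residuals is then at most $2h_n\leq\eta_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:meas}]
Choose a compact permutation-invariant $\cX_n$ with $\mu_n(\cX_n^c)\leq1/(2nR_n)$. We approximate $Q_n$ in mean bounded-Lipschitz distance, with respect to the product of $\mu_n$ and Lebesgue measure on $\cX_n\times\cY_n$. The space of probability measures is separable, so we can first approximate by a rule with finitely many values. Next we replace the indicators of its level sets by continuous nonnegative weights summing to one. Finally we average over row permutations, which does not increase the mean error. The result is a continuous symmetric rule $Q_n'$ with arbitrarily small mean error.

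The data have density at most $R_nK^n$ with respect to the product measure. So we can arrange that $\|Q_n-Q_n'\|_{BL}\leq\eta_n/2$ outside an event of probability $O(1/n)$. Now apply Theorem~\ref{th:U} to $Q_n'$ and $\eta_n/2$, conditionally on $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:G}]
Put $x=X_B^{-1}X_A$ and $y=X_B^{-1}Y$. As $X$ ranges over $\cX$, the matrix $x$ ranges over a compact set $\mathcal S$. The density of $y$ and the mean of $|y|$ are bounded uniformly over $\cX$ and $\cP_n$. Choose a cube $\cY$ that always contains $y$ with probability at least $1-\eta/2$.

By invariance, $Q(X,X_By)$ depends only on $(x,y)$. It is continuous on $\mathcal S\times\cY$, because $(X,y)\mapsto(x,y)$ is a continuous surjection between compact metric spaces and hence a quotient map. Apply Lemma~\ref{lem:imitate} with $\alpha\leq\min(\eta,1)/4$ so small that the exceptional set has probability at most $\eta/2$.

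\medskip

Use the prior~\eqref{priorG}, and substitute $b_B=y-xb_A-\sigma X_B^{-1}\xi_3$ in the likelihood. Up to a factor free of $\varphi$, the integral of $\varphi(b_A)$ against the posterior is
\[
\sum_k\E\Big[\varphi(a_k+t\xi_1)\;w_k\big(y-xa_k-tx\xi_1-t\xi_2-\sigma X_B^{-1}\xi_3\big)\Big].
\]
Here $\xi_1,\xi_2,\xi_3$ are independent standard normal vectors and $\sigma$ follows its prior. As $t\to0$ we have $\sigma\to0$ in probability. The $w_k$ are bounded and uniformly continuous. So the display tends to $\int\varphi\,d\nu_{x,y}$, uniformly in $X\in\cX$, in $y$, and in the test functions defining $\|\cdot\|_{BL}$. Choose $t$ so that the difference is at most $\alpha$, and apply~\eqref{normalize}.
\end{proof}

\begin{remark}\label{rem:low}
In model (G) with $p\leq n$, some rules cannot be approximated even for a single design of full column rank. Let $z$ be the residual of $X_1$ on $X_{-1}$, and put $Y'=Y-2zz^TY/|z|^2$. The ratio of the likelihoods at $Y$ and $Y'$ is $\exp(2b_1z^TY/\sigma^2)$. So when $z^TY>0$, every prior gives $\{b_1>0\}$ at least as much posterior mass at $Y$ as at $Y'$. Under $\cN(0,I_n)$ the vectors $Y$ and $Y'$ have the same law. Hence the point mass at $-z^TY/|z|^2$ is not a limit in probability of posteriors for $b_1$.
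\end{remark}

\section{Proof of Theorem~\ref{th:bvm}.}

We need a de-biased estimator that is continuous in the data and has the required invariance. Its analysis follows \cite{BRT,JM,ZZ}. All error terms below are uniform over the stated classes.

\medskip

In each case the admissible designs form a compact set, which in case (a) is closed under row permutations. (If it is empty for some $n$, there is nothing to prove at that $n$, and any set and rule may be used there.) Let $V=I_n$ in cases (a) and (b). Let $V=(XX^T/p)^{-1/2}$ in case (c), where we may assume $\delta_n\leq1/2$. Then $\|V-I_n\|\to0$, and the eigenvalues of $V^2$ lie in $[2/3,2]$. With $\ell_n=32K^2n\lambda_n$, define
\begin{align*}
\tilde\beta&=\arg\min_b\Big\{|V(Y-Xb)|^2+\ell_n|b|_1+\frac{\ell_n}{8R_n}|b|^2\Big\},&
z_V&=\arg\min_{z\in\mathcal Z(X)}|V^{-1}z|,\\
\hat\beta_1&=\tilde\beta_1+z_V^T(Y-X\tilde\beta)/n,&
\hat\tau&=n^{-3/2}\,|V^{-1}z_V|\,|V(Y-X\tilde\beta)| .
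\end{align*}
Let $Q_n(X,Y)$ be the law of $(\hat\beta_1+\hat\tau\xi,\tilde\beta_2,\dots,\tilde\beta_p)$, where $\xi\sim\cN(0,1)$.

\medskip

Both minimizers are unique and locally bounded as functions of the data. Continuity of $\tilde\beta$ follows at once. For $z_V$, take designs $X^{(k)}\to X$. Every limit point of the minimizers lies in $\mathcal Z(X)$. If we move any point of $\mathcal Z(X)$ slightly towards the vector in Assumption~\ref{as:score}, it satisfies the constraint strictly, so it lies in $\mathcal Z(X^{(k)})$ for large $k$. Hence every limit point is the minimizer for $X$. Thus $Q_n$ is continuous.

\medskip

After the substitution $\tilde z=V^{-1}z$, the rule depends only on $(VX,VY)$, and it is unchanged when this pair is multiplied on the left by an orthogonal matrix. In case (a) this gives symmetry. In case (c), let $V'$ correspond to the design $TX$. Then $O=V'TV^{-1}$ satisfies $OO^T=I_n$, and $(V'TX,V'TY)=(OVX,OVY)$. This gives the invariance required in Theorem~\ref{th:G}.

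\medskip

Next we check~\eqref{expansion}. Put $\Delta=\tilde\beta-\beta$ and let $S$ be the support of $\beta$. Each entry of $X^TV^2\epsilon$ is centered normal with standard deviation at most $2K^2\sqrt n$. So $2|X^TV^2\epsilon|_\infty\leq\ell_n/4$ with probability at least $1-2/p$. Also $|\beta|^2-|\tilde\beta|^2\leq2R_n|\Delta|_1$. Comparing the objective at $\tilde\beta$ and at $\beta$ gives
\[
\tfrac23|X\Delta|^2\leq|VX\Delta|^2\leq\frac{\ell_n}2\big(3|\Delta_S|_1-|\Delta_{S^c}|_1\big).
\]
Assumption~\ref{as:re} now applies to $\Delta$ and gives $|\Delta_S|_1\leq K\sqrt{s^*/n}\,|X\Delta|$. It follows that $|X\Delta|^2=O(s^*\log p)$ and $|\Delta|_1=O(s^*\lambda_n)$ on this event. Therefore
\[
\hat\beta_1-\beta_1-z_V^T\epsilon/n=(e_1-X^Tz_V/n)^T\Delta=O_p(s^*\lambda_n^2)=o_p(n^{-1/2}).
\]
Assumptions~\ref{as:re} and~\ref{as:score} give $(1-2K\lambda_n)\sqrt n/K\leq|z_*|\leq K\sqrt n$. Since $z_*$ is the projection of the origin onto the convex set $\mathcal Z(X)$,
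\[
|z_V-z_*|^2\leq|z_V|^2-|z_*|^2\leq\big(\|V\|^2\|V^{-1}\|^2-1\big)|z_*|^2=o(n).
\]
Neither vector depends on $\epsilon$, so~\eqref{expansion} follows. The same bounds give $\hat\tau/\tau_n\to1$ in probability.

\medskip

Hence~\eqref{goal} holds with $Q_n$ in place of the posterior. Also, $Q_n$ concentrates on $\{|b-\beta|_1\leq C's^*\lambda_n\}$ for some $C'=C'(K)$, because $n^{-1/2}=o(s^*\lambda_n)$.

\medskip

The laws of $Y$ belong to $\cP_n$ once $R_n$ is replaced by $2K\sqrt{np}\,R_n$ in the definition of that class. Take $\eta_n=1/(np)$. In case (a) apply Theorem~\ref{th:U}. In case (c) apply Theorem~\ref{th:G} to the marginal of $Q_n$ on $b_A$. In case (b) apply it separately to each set of admissible designs with a common $X_B$. Standardizing $b_1$ multiplies bounded-Lipschitz distances by at most $O(\sqrt n)$. Since $\eta_n\sqrt n\to0$, we obtain~\eqref{goal}.

\medskip

It remains to prove the last two claims in (a). The function $\min\{1,(|b-\beta|_1-C's^*\lambda_n)_+/\lambda_n\}$ has Lipschitz constant $O(\sqrt{np})=o(1/\eta_n)$. So the $l_1$ concentration passes from $Q_n$ to the posterior, with $C=C'+1$. On the resulting set of $b$, the empirical laws of $Y-Xb$ and $\epsilon$ are at $W_2$ distance at most
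\[
|X(b-\beta)|/\sqrt n\leq K|b-\beta|_1=o(1).
\]
The empirical law of $\epsilon$ tends to $\cN(0,\sigma_0^2)$ in $W_2$. The last statement of Theorem~\ref{th:U} completes the proof. \qed

\section{Proof of Theorem~\ref{th:tv}.}

The construction above combines many values of $b_1$. Convergence in total variation is more rigid, because it determines the ratio of the posterior density at just two values. Such a ratio is a function of one residual vector divided by a function of another. The next lemma limits what such a ratio can detect. Write $r_h=Y-hX_1/\sqrt n$.

\begin{lemma}\label{lem:two}
In the setting of Theorem~\ref{th:tv}, let $g,g':\R^n\to\mathbb C$ be measurable with modulus one, and let $|h|,|h'|\leq\delta$. Then $\chi_k=\E_k\big[g(r_h)\overline{g'(r_{h'})}\big]$ satisfies
\[
|\chi_1-\chi_0|\leq\delta\big(1+\sqrt{1+K}\big)+\sqrt{2K(|1-\chi_0|+\delta)} .
\]
\end{lemma}

We first deduce the theorem. Suppose it fails, and pass to a subsequence along which both expected distances tend to zero.

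\medskip

Disintegrate the prior with respect to $h=\sqrt n\,b_1$. For fixed $h$, the likelihood depends on $(X_1,Y)$ only through $r_h$. Hence the absolutely continuous part of the posterior of $h$ has a density
\[
\rho(h)=F(h,r_h)/C(X_1,Y),
\]
where $F\geq0$ is a measurable function determined by the prior and $X_{-1}$. Put $\hat h=Z^TY/\sqrt n$. By assumption, $\E_k\int|\rho(h)-\phi_1(h-\hat h)|\,dh\to0$ for $k=0,1$.

\medskip

Fix $\delta>0$ with $\delta(1+\sqrt{1+K})+\sqrt{2K\delta}\leq1/4$. Let $h,h'$ be uniform on $[-\delta,\delta]$, independent of each other and of the data. Since $\hat h$ is tight, $\rho(h)/\phi_1(h-\hat h)\to1$ in probability, and likewise for $h'$. Define
\[
v_h(r)=\log F(h,r)+|r|^2/2,\qquad D=v_h(r_h)-v_{h'}(r_{h'}),
\]
with $v_h(r)=0$ where $F$ is zero or infinite. The constant $C(X_1,Y)$ cancels in the difference. Expanding the squares gives, under both $\P_0$ and $\P_1$,
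\[
D=(h-h')\frac{(Z-X_1)^TY}{\sqrt n}+\frac{h^2-h'^2}2\Big(\frac{|X_1|^2}n-1\Big)+o_p(1).
\]
Under $\P_0$ this is $o_p(1)$, so $\E_0|1-e^{i\theta D}|\to0$ for every fixed $\theta$. Apply Lemma~\ref{lem:two} conditionally on $(h,h')$, with $g=e^{i\theta v_h}$ and $g'=e^{i\theta v_{h'}}$. Averaging and using Jensen's inequality, we get
\begin{equation}\label{contra}
\liminf|\E_1e^{i\theta D}|\geq3/4 .
\end{equation}
Under $\P_1$, condition on $(h,h',Z,J)$. The second term of $D$ is then constant, and the first is normal with variance at least $(h-h')^2/K$. Hence
\[
\limsup|\E_1e^{i\theta D}|\leq\E\exp\big(-\theta^2(h-h')^2/(2K)\big).
\]
For large $\theta$ this contradicts~\eqref{contra}. \qed

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $\phi$ be the $\cN(0,I_n)$ density. The functions $G=g\sqrt\phi$ and $G'=g'\sqrt\phi$ have norm one in $L^2(\R^n)$. Define
\[
\Psi(x)=\int G(y-hx/\sqrt n)\,\overline{G'(y-h'x/\sqrt n)}\,dy .
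\]
For $u\in\R^n$ we have $\|\sqrt{\phi(\cdot-u)}-\sqrt\phi\|_2^2=2(1-e^{-|u|^2/8})\leq|u|^2/4$. By the Cauchy--Schwarz inequality,
\[
\left|\E\big[g(r_h)\overline{g'(r_{h'})}\,\big|\,X_1=x\big]-\Psi(x)\right|\leq\delta|x|/\sqrt n .
\]
We have $\E_0|X_1|^2=n$ and $\E_1|X_1|^2\leq(1+K)n$, because $\sum_{j\geq2}|X_j|^2\leq n\|X_{-1}\|^2$. So $\psi_k=\E_k\Psi(X_1)$ satisfies
\begin{equation}\label{flat}
|\psi_0-\chi_0|\leq\delta,\qquad|\psi_1-\chi_1|\leq\delta\sqrt{1+K}.
\end{equation}
By Plancherel's theorem, $\Psi(x)=\int e^{i\omega^Tx}\mu(d\omega)$ for a complex measure with $|\mu|(\R^n)\leq1$. Therefore
\[
\psi_0=\int e^{-|\omega|^2/2}\mu(d\omega),\qquad\psi_1=\int e^{-|\omega|^2/2}\,\E e^{i\omega^TX_J}\,\mu(d\omega).
\]
The bound on $\|X_{-1}\|$ gives $|\E e^{i\omega^TX_J}-1|\leq\E|\omega^TX_J|\leq\sqrt K|\omega|$. By the Cauchy--Schwarz inequality and the bound $|\omega|^2e^{-|\omega|^2}\leq2(1-e^{-|\omega|^2/2})$,
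\[
|\psi_1-\psi_0|^2\leq2K\int\big(1-e^{-|\omega|^2/2}\big)\,|\mu|(d\omega)\leq2K(1-|\psi_0|).
\]
Together with~\eqref{flat}, this proves the lemma.
\end{proof}

\begin{remark}\label{rem:sharp}
Let the controls be standard normal, with $p\geq cn$ and $s^*\log p=o(\sqrt n)$. For large $K$, the designs of Theorem~\ref{th:tv} satisfy Assumptions~\ref{as:re} and~\ref{as:score} with $z=Z$, with probability tending to one. Every $z\in\mathcal Z(X)$ has $z^TZ=n+O(n\lambda_n)$, and $|z_*|\leq|Z|$. Hence $|z_*-Z|^2=o_p(n)$, and the normal laws in Theorems~\ref{th:bvm} and~\ref{th:tv} merge in total variation. So the metric in~\eqref{goal} cannot be strengthened to total variation on classes that contain these designs.

If instead $p=o(n)$, take $\sigma=1$ and a flat prior on $b$. The posterior of $\sqrt n\,b_1$ is $\cN(\sqrt n\,\tilde Z^TY/|\tilde Z|^2,\ n/|\tilde Z|^2)$, where $\tilde Z$ is the residual of $Z$ on $X_{-1}$. Since $\E|Z-\tilde Z|^2\leq p$, the distance in Theorem~\ref{th:tv} tends to zero.
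\end{remark}

\end{document}
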